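# The price of feasibility in linearly constrained separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how many gradient evaluations can be saved by violating the equality constraints of a separable convex program. The objective has an $L$-Lipschitz gradient, and the feasible set $\{x\in[0,\rho]^n: Ax=b\}$ is known. Suppose that the gradient may be evaluated only at points of the box within Euclidean distance $R\rho$ of the feasible set, where $0\le R\le\sqrt n$. Put $\kappa=(n/\max\{1,R^2\})^{1/3}$. For accuracy $\varepsilon\le L\rho^2/\kappa^2$, the worst-case number of evaluations needed is $\kappa$, up to factors polynomial in $\log(8nL\rho^2/\varepsilon)$. A corresponding formula holds in every $p$-norm. In particular, at accuracy $L\rho^2/n$, a primal-infeasible method needs $O(\log^2 n)$ evaluations, whereas every feasible method needs $\Omega(n^{1/3}/\log n)$. The lower bound holds for randomized methods and network flow constraints. The upper bounds are deterministic and count evaluations only.

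**Keywords:** linearly constrained convex programming; separable objective; primal-infeasible algorithm; oracle complexity

## 1. Introduction

We study the convex program

$$\min\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad x\in P=\{x\in[0,\rho]^n: Ax=b\}. \tag{1}$$

The constraints are given explicitly. The objective has an $L$-Lipschitz gradient and is accessible only through evaluations of $\nabla f$. We write $f^*$ for the optimal value, and call $x\in P$ an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon$.

Interior point methods for linearly constrained problems are of two kinds. Feasible methods maintain $Ax=b$ (see, e.g., Kortanek, Potra and Ye, 1991). Infeasible methods maintain only the sign constraints (see, e.g., Kojima, Megiddo and Mizuno, 1993). Wang and Fei (2009) proposed a primal-infeasible method for convex objectives with Lipschitz gradient, which searches for a solution in a region of given size $\rho$. Each of its iterations solves a nonlinear system in $\nabla f$, and the evaluations spent on that system are not counted.

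In this literature infeasibility is a way to get started, and the analysis aims to show that it does not cost much. We ask whether it can be a gain: does a method learn the objective faster if it may evaluate it where $Ax\ne b$?

For general Lipschitz convex objectives at high accuracy there is no gain in the worst case. The center of gravity method needs $O(n\log(1/\varepsilon))$ feasible evaluations, and this is optimal even without equality constraints (Nemirovski and Yudin, 1983). We show that the answer is different for separable objectives, a class that includes convex cost flows and resource allocation.

Fix $1\le p\le\infty$ and $0\le\delta\le1$. We call a method *$\delta$-feasible* if it evaluates $\nabla f$ only at points with

$$x\in[0,\rho]^n,\qquad \min_{y\in P}\|x-y\|_p\le\delta\rho\,n^{1/p}. \tag{2}$$

The points may be chosen adaptively, by any computation. Thus $\delta=0$ gives the feasible methods, and $\delta=1$ allows the whole box. Put

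$$\kappa=\min\{n^{1/3},\ \delta^{-p/(p+1)}\}, \tag{3}$$

where the second term is $\infty$ for $\delta=0$, and $p/(p+1)=1$ for $p=\infty$. We prove two bounds.

* For $0<\varepsilon\le L\rho^2$, a deterministic $\delta$-feasible method finds an $\varepsilon$-solution with $O(\kappa\log^{11/2}(8nL\rho^2/\varepsilon))$ evaluations (Theorem 3.1).
* For $\varepsilon\le L\rho^2/\kappa^2$, every randomized $\delta$-feasible method needs at least $\kappa/(128\log_2 8n)-2$ evaluations in the worst case (Theorem 4.1).

Hence, up to logarithms, feasibility costs a factor $n^{1/3}$, and (3) describes how this cost falls as more infeasibility is allowed. The method that attains the term $\delta^{-p/(p+1)}$ solves only linear programs between evaluations. The method that attains $n^{1/3}$ uses fixed points and a combinatorial search, and we do not claim that it runs in polynomial time.

Piecewise linear models for (1) are classical (Meyer, 1979). Hochbaum and Shanthikumar (1990) reduce (1) to linear programs whose size depends on the subdeterminants of $A$, and Chubanov (2016) gives a polynomial method for arbitrary $A$. The closest result on evaluations is due to Dong et al. (2022). For $n$ univariate terms and relative accuracy $\varepsilon$, they use $O(n\log(n/\varepsilon))$ evaluations of single derivatives, chosen one after another. The lower bounds for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019) use nonseparable functions. For feasible methods applied to (1), we know of no earlier lower bound polynomial in $n$. Nor do we know of an earlier upper bound that is sublinear in $n$ and polylogarithmic in $1/\varepsilon$.

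Several ideas are borrowed. Our outer loop is a form of iterative refinement (see Adil et al., 2019). Charging an unproductive step to a constraint associated with the unknown solution goes back to Clarkson (1995). Balancing two kinds of steps to reach the exponent $1/3$ recalls Christiano et al. (2011). The lower bound embeds a pointer chasing problem (see Nisan and Wigderson, 1993) in a flow polytope.

We write $t_+=\max\{t,0\}$, and use $\mathbb E$ and $\Pr$ for expectation and probability. All constants hidden in $O(\cdot)$ are absolute.

Section 2 describes the algorithm, Section 3 bounds its number of evaluations, and Section 4 proves the lower bound.

## 2. Algorithm

We work under two assumptions.

**Assumption 1** *Each $f_i$ is convex and differentiable on $[0,\rho]$, and $f_i'$ is $L$-Lipschitz.*

**Assumption 2** *The set $P$ is nonempty, the data $A,b,\rho,L$ are known, and $0<\varepsilon\le L\rho^2$.*

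After scaling $x$ and $f$ we may take $\rho=L=1$, so that $\varepsilon\le1$. Put

$$\Lambda=\lceil\log_2(8n/\varepsilon)\rceil,\qquad \eta=2^{-\Lambda}\le\frac{\varepsilon}{8n}.$$

The algorithm runs in phases. Each phase has a center $c\in P$ and builds a model of $f(c+h)-f(c)$ on the polytope $H=P-c\subseteq[-1,1]^n$.

A *hinge* is a triple $j=(i,\sigma,r)$ with $1\le i\le n$, $\sigma=\pm1$ and $0\le r<\Lambda$. There are $2n\Lambda$ hinges. For each of them put

$$d_j=2^r\eta,\qquad a_j(h)=\sigma h_i-d_j .$$

We say that $j$ is *positive* at $h$ if $a_j(h)>0$. Note that $a_j\le1$ on $H$.

Let $c+z\in[0,1]^n$. To *probe* $z$ means to evaluate $\nabla f$ at the $\Lambda$ points $c+2^{-l}z$, $0\le l<\Lambda$. These points are feasible if $z\in H$. If $j=(i,\sigma,r)$ is positive at $z$, then one of them has $i$th coordinate $c_i+\sigma t_j$ with $t_j\in(d_j,2d_j]$. The first time that $j$ is positive at a probed point, we record

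$$\gamma_j=\sigma\,[f_i'(c_i+\sigma t_j)-f_i'(c_i)]$$

and call $j$ *resolved*. The set of unresolved hinges is denoted by $U$.

If $(i,\sigma,r)$ is resolved and $r\ge1$, then so is $(i,\sigma,r-1)$. We can therefore define, for resolved $j$,

$$w_j=\gamma_{(i,\sigma,r)}-\gamma_{(i,\sigma,r-1)},\qquad\text{where }\gamma_{(i,\sigma,-1)}=0 .$$

Since each $f_i'$ is nondecreasing and varies by at most one on $[0,1]$,

$$w_j\ge0,\qquad \sum_{j\notin U}w_j\le n. \tag{4}$$

The *model* is the convex piecewise linear function

$$G(h)=\nabla f(c)^Th+\sum_{j\notin U}w_j\,a_j(h)_+ .$$

It gains new terms as the phase proceeds.

**Lemma 2.1** *At every moment of a phase, and for every $h\in H$,*

$$G(h/2)\le\tfrac12\,[f(c+h)-f(c)]. \tag{5}$$

*If no unresolved hinge is positive at $h$, then also*

$$f(c+h/2)-f(c)\le\tfrac12G(h)+n\eta^2. \tag{6}$$

*Proof.* The linear term $\nabla f(c)^Th$ contributes equally to both sides of each inequality, so we omit it.

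Fix $i$ with $h_i\neq0$, let $\sigma$ be the sign of $h_i$, and put $\varphi(t)=\sigma[f_i'(c_i+\sigma t)-f_i'(c_i)]$. This function is nondecreasing, and $0\le\varphi(t)\le t$. Coordinate $i$ contributes $\int_0^{|h_i|}\varphi$ to $f(c+h)-f(c)$ and $\int_0^{|h_i|}g$ to $G(h)$. Here $g(t)=\varphi(t_j)$ for the resolved hinge $j=(i,\sigma,r)$ with the largest $d_j<t$, and $g(t)=0$ if there is no such hinge.

Since $t_j\le2d_j<2t$, we have $g(t)\le\varphi(2t)$ for $t\le|h_i|/2$. Integration gives (5).

Under the additional hypothesis, let $\eta<t\le|h_i|$. The hinge with $d_j<t\le2d_j$ is positive at $h$, hence resolved, so $g(t)\ge\varphi(t/2)$. Therefore

$$\int_0^{|h_i|/2}\varphi=\frac12\int_0^{|h_i|}\varphi(t/2)\,dt\le\frac12\int_0^{|h_i|}g+\eta^2 .$$

Summing over $i$ gives (6). ∎

Thus it suffices to find a point with a low model value at which no unresolved hinge is positive. The difficulty is that a step toward a minimizer of $G$ may cross unresolved hinges. An infeasible method can resolve all nearby hinges in advance, by moving coordinates independently. A feasible method must instead keep its iterates away from the unresolved hinges that matter, without knowing which these are. The next lemma is the tool for this.

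For finitely supported probability distributions $\pi,\pi'$ on $H$, put

$$s_j(\pi)=\eta+\mathbb E_{X\sim\pi}|a_j(X)|,\qquad u(\pi,h)=\sum_{j\in U}\frac{a_j(h)_+}{s_j(\pi)},\qquad u(\pi,\pi')=\mathbb E_{X\sim\pi'}\,u(\pi,X).$$

**Lemma 2.2** *Suppose that at most $\nu$ hinges of $U$ are positive at any one point of $H$. Let $\pi$ have mean $z$. Then*

$$u(\pi,\pi)\le4\Lambda\nu. \tag{7}$$

*Moreover, one can choose from $\pi$ and $U$ a list of $O(\Lambda^2)$ points of $H$, including $z$, such that every $j\in U$ that is positive at none of them satisfies*

$$a_j(z)\le0,\qquad \eta-a_j(z)\ge s_j(\pi)/2. \tag{8}$$

*Proof.* Let $X,X_1,X_2,\dots$ be independent with law $\pi$, and let $Y_l\in H$ be the average of $X_1,\dots,X_{2^l}$. Fix $j\in U$. Write $a=a_j$, $s=s_j(\pi)$ and $\theta_l=2(2^l-1)s$.

Consider the $2^l$ events

$$a(X_k)>\theta_l\ \ge\sum_{k'\le2^l,\ k'\ne k}|a(X_{k'})|,\qquad 1\le k\le2^l .$$

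They are disjoint, and each implies $a(Y_l)>0$. By Markov's inequality, the right-hand inequality holds with probability at least $1/2$. By independence,

$$\Pr(a(Y_l)>0)\ge2^{l-1}\Pr(a(X)>\theta_l).$$

Since $\theta_0=0$, $\theta_\Lambda\ge1\ge a(X)$ and $\theta_{l+1}-\theta_l=2^{l+1}s$, we obtain

$$\mathbb E\,a(X)_+\le\sum_{l<\Lambda}2^{l+1}s\Pr(a(X)>\theta_l)\le4s\sum_{l<\Lambda}\Pr(a(Y_l)>0).$$

Let $Y=Y_l$ with $l$ uniform in $\{0,\dots,\Lambda-1\}$, and put $\lambda_j=\mathbb E\,a_j(X)_+/s_j(\pi)$. We have shown that

$$\Pr(a_j(Y)>0)\ge\frac{\lambda_j}{4\Lambda}\qquad(j\in U). \tag{9}$$

The left-hand sides sum to at most $\nu$, which proves (7).

By (9), for any set of hinges of $U$ with $\lambda_j\ge1/4$, some value of $Y$ makes at least a fraction $1/(16\Lambda)$ of them positive. Choosing such values greedily, we cover all these hinges with at most $1+16\Lambda\ln(2n\Lambda)=O(\Lambda^2)$ points. Add $z$ to the list.

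A hinge that is positive at none of the listed points has $a_j(z)\le0$ and $\lambda_j<1/4$. Since $-a=|a|-2a_+$, it satisfies $\eta-a_j(z)=(1-2\lambda_j)s_j(\pi)\ge s_j(\pi)/2$. ∎

To *explore* $\pi$ means to probe all the points of this list.

We also use the theorem of Hartman and Stampacchia (1966). If $\Pi\subset\mathbb R^k$ is nonempty, compact and convex, and $F:\Pi\to\mathbb R^k$ is continuous, then some $\pi\in\Pi$ satisfies $F(\pi)^T(\pi'-\pi)\le0$ for all $\pi'\in\Pi$.

Let $Q\subseteq H$ be a polytope, and let $Q'\subseteq Q$ be a nonempty polytope. Take for $\Pi$ the set of distributions on the vertices of $Q$ whose mean lies in $Q'$. Take $F(\pi)=(u(\pi,v))_v$, where $v$ runs over these vertices. We obtain $\pi\in\Pi$ with

$$u(\pi,\pi')\le u(\pi,\pi)\qquad\text{for all }\pi'\in\Pi. \tag{10}$$

We call such a $\pi$ an *equilibrium for $(Q,Q')$*.

We can now state the algorithm.

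**Algorithm 2.1**

*Step 0.* Evaluate $\nabla f$ at any $x\in P$, and let $c$ minimize $\nabla f(x)^Ty$ over $y\in P$. Set $\Delta=2^{\Lambda-3}\varepsilon$.

*Step 1.* Start a phase: evaluate $\nabla f(c)$ and declare all hinges unresolved. Compute $h\in H$ by Procedure I if $\kappa<n^{1/3}$, and by Procedure F otherwise.

*Step 2.* If $G(h)\le-\Delta/4$, set $c:=c+h/2$ and go to Step 1.

*Step 3.* If $\Delta=\varepsilon$, return $c$. Otherwise set $\Delta:=\Delta/2$ and go to Step 1.

**Procedure I** (infeasible evaluations). Let $K=\lceil\delta^{-p/(p+1)}\rceil$.

*Step I1.* Split the coordinates into at most $2K$ groups of size at most $n/K$. For each group probe two vectors that vanish outside the group. On the group, the first has entries $\min\{1/K,1-c_i\}$ and the second has entries $-\min\{1/K,c_i\}$.

*Step I2.* For $t=1,\dots,K$, let $z^t$ minimize the current model over $H$, and probe $z^t$.

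*Step I3.* Return $h=\frac1{2K}\sum_{t=1}^Kz^t$.

**Procedure F** (feasible evaluations). Let $\nu=\lceil n^{2/3}\rceil$ and $K=\lceil4\sqrt{\Lambda\nu}\,\rceil$. Throughout, $Q$ denotes the polytope $\{h\in H:G(h)\le-\Delta/2\}$ of the current model. If $Q$ is ever empty, return $h=0$.

*Step F1.* While more than $\nu$ unresolved hinges are positive at some $z\in H$, probe such a $z$.

*Step F2.* Explore an equilibrium for $(Q,Q)$, and let $q$ be its mean.

*Step F3.* Perform $3(K+1)\Lambda$ rounds. At the start of each round put

$$\ell_j=\eta-a_j(q)\quad(j\in U),\qquad Q'=\{h\in Q: a_j(h)\le K\ell_j\text{ for all }j\in U\}.$$

* (a) If $Q'=\emptyset$, probe a point $z$ that minimizes $\max_{j\in U}a_j(z)/\ell_j$ over $Q$. Leave $q$ unchanged.
* (b) Otherwise explore an equilibrium for $(Q,Q')$, let $z$ be its mean, and set $q:=(Kq+z)/(K+1)$.

*Step F4.* Return $h=q$.

**Remark 2.1** *Both procedures return a convex combination of $0$ and probed points of $H$, so no unresolved hinge is positive at the output. For the same reason, $a_j(q)\le0$ and $\ell_j\ge\eta$ for all $j\in U$ during Step F3. The hypothesis of Lemma 2.2 holds from the end of Step F1 on, because $U$ only shrinks.*

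## 3. Convergence

In Lemmas 3.1–3.4 we consider a phase in which

$$f(c)-f^*\ge\Delta. \tag{11}$$

Let $x^*$ solve (1), and put $h^*=(x^*-c)/2\in H$. By (5), $G(h^*)\le-\Delta/2$ at every moment of the phase. In particular $h^*\in Q$ throughout Procedure F.

**Lemma 3.1** *Under (11), Procedure I returns a point with $G(h)\le-\Delta/4$.*

*Proof.* Let $G_t$ be the model that $z^t$ minimizes, so that $G_t(z^t)\le G_t(h^*)\le-\Delta/2$. For every hinge,

$$a_j(h)=\frac1{2K}\Big(\sum_{t=1}^Ka_j(z^t)-Kd_j\Big).$$

If $j$ is resolved in Step I1, it occurs in every $G_t$, and $a_j(h)_+\le\frac1{2K}\sum_ta_j(z^t)_+$.

Suppose instead that $j$ is resolved by the probe of $z^k$. Step I1 resolves every hinge with $d_j<1/K$ that is positive somewhere on $H$. Hence $Kd_j\ge1\ge a_j(z^k)$. Also $a_j(z^t)\le0$ for $t<k$. It follows that

$$a_j(h)_+\le\frac1{2K}\sum_{t>k}a_j(z^t)_+ ,$$

and $j$ occurs in $G_t$ exactly for $t>k$.

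Multiplying these inequalities by $w_j$, summing, and adding the linear term gives $G(h)\le\frac1{2K}\sum_tG_t(z^t)\le-\Delta/4$. ∎

We turn to Procedure F. Put $\beta=1/(K+1)$ and $B=8\Lambda\nu$, so that $B\le K^2/2$. On the set of points $y$ at which no unresolved hinge is positive, define

$$\Phi(y)=\sum_{j\in U}\frac{a_j(h^*)_+}{\eta-a_j(y)} .$$

This function is convex and nonnegative, and it does not increase when $U$ shrinks. It is used only in the analysis.

Call a round of Step F3 *revealing* if it resolves a hinge $j$ with $a_j(h^*)>K\ell_j$.

**Lemma 3.2** *Assume (11). After Step F2 we have $\Phi(q)\le B$. A round that is not revealing is of type (b), and $\Phi(z)\le B$ at its end.*

*Proof.* Let $\pi$ be an equilibrium used by the procedure, with mean $z$. Let $\pi^*$ be a distribution with mean $h^*$ on the vertices of the same polytope $Q$. Here $u$ refers to the set $U$ before $\pi$ is explored. Suppose that

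$$u(\pi,\pi^*)\le u(\pi,\pi). \tag{12}$$

Then, after the exploration, (8), Jensen's inequality and (7) give

$$\Phi(z)\le2u(\pi,h^*)\le2u(\pi,\pi^*)\le B .$$

In Step F2, (12) is a case of (10). This proves the first statement.

Next consider a round of type (a). Since $Q'$ is empty, $\mu=\max_{j\in U}a_j(z)/\ell_j$ exceeds $K$. Some hinge that attains this maximum has $a_j(h^*)\ge\mu\ell_j$, for otherwise a short move from $z$ toward $h^*$ would decrease the maximum. That hinge is positive at $z$, so the probe resolves it. Thus every round of type (a) is revealing.

Finally consider a round of type (b) that is not revealing. Every $j\in U$ with $a_j(z)=K\ell_j$ is positive at $z$, and so is resolved in this round. Since the round is not revealing, such a $j$ satisfies $a_j(h^*)\le K\ell_j$. The remaining inequalities $a_j\le K\ell_j$ are strict at $z$. Hence $(1-\theta)z+\theta h^*\in Q'$ for small $\theta>0$. Applying (10) to $\pi'=(1-\theta)\pi+\theta\pi^*$ gives (12). ∎

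A revealing round removes a large term from $\Phi$, and any other round can add only a little. This limits the number of rounds in which $q$ stands still.

**Lemma 3.3** *Under (11), at least $(K+1)\Lambda$ rounds are of type (b).*

*Proof.* Let $\phi$ and $\phi'$ be the values of $\Phi(q)$ before and after a round, and suppose that $\phi\le B$.

If the round is not revealing, Lemma 3.2 and convexity give

$$\phi'\le(1-\beta)\phi+\beta B\le\min\{B,\ \phi+K/2\}.$$

If the round is revealing, a term larger than $K$ leaves the sum. A hinge that stays unresolved has $a_j(z)\le0$, so its new denominator is at least $(1-\beta)\ell_j$. Therefore

$$\phi'\le(\phi-K)(1+1/K)\le\phi-K+B/K\le\phi-K/2 .$$

By Lemma 3.2 and induction, $\phi\le B$ before every round.

Let $N_1$ and $N_0$ be the numbers of revealing and of other rounds. Since $\Phi\ge0$, we have $(N_1-N_0)K/2\le B$, so $N_1\le N_0+K$. Together with $N_0+N_1=3(K+1)\Lambda$, this gives $N_0\ge(K+1)\Lambda$. All these $N_0$ rounds are of type (b). ∎

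**Lemma 3.4** *Under (11), Procedure F returns a point with $G(h)\le-\Delta/4$.*

*Proof.* We follow $\Psi=G(q)+\Delta/2$, where both $G$ and $q$ are current. The point $q$ of Step F2 lies in $Q$ before the exploration. By (4), the exploration adds at most $n$ to $G(q)$. So $\Psi\le n$ at the start of Step F3.

A round of type (a) leaves $\Psi$ unchanged, since the hinges it resolves are not positive at $q$.

In a round of type (b), let $q'$ be the new point. Since $z\in Q$, the old model has value at most $(1-\beta)\Psi-\Delta/2$ at $q'$. Since $z\in Q'$, every previously unresolved hinge satisfies

$$a_j(q')\le\frac{K(\eta-\ell_j)+K\ell_j}{K+1}\le\eta .$$

Hence the new value of $\Psi$ is at most $(1-\beta)\Psi+\eta\sum w_j$, where the sum is over the hinges resolved in this round.

Each hinge is resolved at most once. By Lemma 3.3 and (4), the final value satisfies

$$\Psi\le n(1-\beta)^{(K+1)\Lambda}+n\eta\le2n\eta\le\varepsilon/4\le\Delta/4 .\qquad∎$$

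**Theorem 3.1** *Under Assumptions 1 and 2, Algorithm 2.1 is $\delta$-feasible and returns an $\varepsilon$-solution of (1). With $\Lambda=\lceil\log_2(8nL\rho^2/\varepsilon)\rceil$, it uses*

$$O(\kappa\Lambda^2)\ \text{ evaluations if }\kappa<n^{1/3},\qquad O(n^{1/3}\Lambda^{11/2})\ \text{ evaluations if }\kappa=n^{1/3}.$$

*In the second case all evaluations are at feasible points.*

*Proof.* Only Step I1 can leave $P$. There $K\le\lceil n^{1/3}\rceil\le n$, so groups of size at most $\lfloor n/K\rfloor$ give the required splitting. Each vector probed in that step satisfies

$$\|z\|_p\le(n/K)^{1/p}K^{-1}\le\delta n^{1/p}.$$

Hence (2) holds.

After Step 0, convexity and the Lipschitz condition give $f(c)-f^*\le\|c-x\|_2^2/2\le n/2\le\Delta$.

If the test in Step 2 succeeds, then (6) and Remark 2.1 show that $f(c)$ decreases by at least $\Delta/8-n\eta^2$. This is at least $\Delta/10$, because $n\eta^2\le\varepsilon/64$. If the test fails, then $f(c)-f^*<\Delta$ by Lemmas 3.1 and 3.4.

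Consequently the returned point is an $\varepsilon$-solution. Moreover $f(c)-f^*\le2\Delta$ whenever $\Delta$ takes a new value, so each value is used in at most 21 phases. There are therefore $O(\Lambda)$ phases.

Procedure I makes at most $5K=O(\kappa)$ probes. In Procedure F, Step F1 makes at most $2n\Lambda/\nu\le2n^{1/3}\Lambda$ probes. Steps F2 and F3 make $O(K\Lambda\cdot\Lambda^2)=O(n^{1/3}\Lambda^{7/2})$ probes. Each probe costs $\Lambda$ evaluations, and the bounds follow. ∎

## 4. Lower bound

We now construct instances with $\rho=L=1$. A unit flow must follow a hidden path through a network of switches, and a point satisfying (2) can test only a small part of the switches.

Let $W=2^D$ be the largest power of two not exceeding $8n/\kappa$. Put

$$\tau=4/\kappa,\qquad J=\lfloor\kappa/(16D)\rfloor .$$

By (3),

$$W>4n/\kappa\ge4\kappa^2,\qquad D\le\log_28n,\qquad \delta\le\kappa^{-1-1/p}. \tag{13}$$

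The bound to be proved is trivial if $J=0$. We therefore assume $J\ge1$, so that $\tau\le1/4$.

The network consists of $J$ butterfly networks in series. Its nodes are the pairs $(l,v)$ with $0\le l\le JD$ and $v\in\{0,1\}^D$. For $1\le l\le JD$, let $v'$ be obtained from $v$ by flipping the bit whose index is congruent to $l$ modulo $D$. Layer $l$ has arcs from $(l-1,v)$ to $(l,v)$ and to $(l,v')$. The four arcs belonging to a pair $\{v,v'\}$ form a *switch*.

There are $2WJD\le n$ arcs, and the variables are their flows. Any remaining variables are constrained to be zero and have zero cost. The equations $Ax=b$ require that one unit leave the node $(0,0)$, that nothing leave the other nodes $(0,v)$, and that flow be conserved at the nodes with $0<l<JD$. Thus a feasible point carries total flow one in each layer.

Give every switch an independent uniform bit. If the bit is 0, the two straight arcs of the switch are *open* and its two crossing arcs are *closed*. If the bit is 1, the roles are exchanged. The objective is

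$$f(x)=\frac12\sum_{\alpha\text{ closed}}(x_\alpha-\tau)_+^2 . \tag{14}$$

It satisfies Assumption 1. Each node with $l<JD$ has one open and one closed outgoing arc. So there is a unique *open path* from $(0,0)$ through all layers, and $f^*=0$.

A point $x$ *exposes* a switch if $x_\alpha\ge\tau$ for one of its arcs. Near $x$, the terms of (14) depend only on the bits of the switches that $x$ exposes.

**Lemma 4.1** *A point satisfying (2) exposes at most $W/4$ switches. A point $x\in P$ with $f(x)\le8/\kappa^2$ exposes every switch on the open path.*

*Proof.* Write $x=y+z$ with $y\in P$ and $\|z\|_p\le\delta n^{1/p}$. If $x_\alpha\ge\tau$, then $y_\alpha\ge\tau/2$ or $z_\alpha\ge\tau/2$.

Since $\|y\|_1=JD\le\kappa/16$, the first case occurs for at most $\kappa^2/32\le W/128$ arcs. For $p<\infty$, (13) shows that the second case occurs for at most

$$n(\delta\kappa/2)^p\le n/(2\kappa)\le W/8$$

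arcs. For $p=\infty$ it does not occur, since $\delta\le1/\kappa<\tau/2$. This proves the first statement.

If $x\in P$ and $f(x)\le8/\kappa^2=\tau^2/2$, then every closed arc carries at most $2\tau$. By flow conservation, every arc of the open path carries at least $1-2\tau JD\ge1/2\ge\tau$. ∎

Fix a deterministic method that chooses points $x^1,x^2,\dots$ satisfying (2). We strengthen it by telling it, after each point, the bits of all switches exposed by that point. Let $E_t$ be the set of switches exposed by $x^1,\dots,x^t$. This set is determined by the first $t-1$ answers.

For $1\le k\le J$, *block* $k$ consists of the layers $(k-1)D+1,\dots,kD$. It has $W$ entry nodes and $W$ exit nodes, and exactly one path from each entry to each exit. Call an entry node *covered at time $t$* if more than half of its $W$ paths through the block use a switch of $E_t$. Let $C_t$ be the set of covered entry nodes of all blocks.

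The sets $C_t$ increase with $t$, and $C_0=\emptyset$. Each switch lies on exactly $2W$ of the $W^2$ paths of its block. Hence $|C_t|\,W/2\le2W|E_t|$, and Lemma 4.1 gives

$$|C_t|\le4|E_t|\le tW. \tag{15}$$

Let $v_k$ be the node at which the open path enters block $k$, and let $Z_t$ be the number of $k\le J$ with $v_k\in C_t$.

**Lemma 4.2** $\mathbb E\,Z_t\le4t$.

*Proof.* Condition on the first $t-1$ answers. This fixes $E_{t-1}$ and its bits, as well as $C_{t-1}$ and $C_t$. All other bits remain independent and uniform.

The open path is now a Markov chain indexed by the layers. A switch of $E_{t-1}$ acts on its two nodes as a fixed permutation, and any other switch acts as a uniformly random one. So all transition matrices are doubly stochastic.

Call block $k$ *clean* if the open path uses no switch of $E_{t-1}$ in it, and a *trial* if $v_k\notin C_{t-1}$. Given the open path up to $v_k$, each path from $v_k$ through the block that avoids $E_{t-1}$ is followed with probability exactly $1/W$. This has two consequences, conditionally on the path up to $v_k$:

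1. A trial is clean with probability at least $1/2$.
2. For each exit node $v$, the probability that the block is clean and is left at $v$ is at most $1/W$.

Let $k^*$ be the first clean trial, with $k^*=\infty$ if there is none. Put

$$\omega_k=\Pr(\text{block }k\text{ is a trial and }k^*\ge k).$$

By the first consequence, $\Pr(k^*=k)\ge\omega_k/2$. Hence $\sum_k\omega_k\le2$.

The difference $Z_t-Z_{t-1}$ counts the blocks with $v_k\in C_t\setminus C_{t-1}$. All these blocks are trials. So the expected number of them with $k\le k^*$ is at most 2.

For the blocks after $k^*$, the second consequence gives $\Pr(k^*=k',\,v_{k'+1}=v)\le\omega_{k'}/W$ for every $v$. The event $\{k^*=k'\}$ depends only on the path up to $v_{k'+1}$. A doubly stochastic matrix does not increase the largest entry of a nonnegative vector. By the Markov property, the same bound therefore holds with $v_k$ in place of $v_{k'+1}$, for every $k>k'$. Summing over $k'$, we get

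$$\Pr(k^*<k,\ v_k=v)\le2/W$$

for every entry node $v$ of block $k$.

The conditional expectation of $Z_t-Z_{t-1}$ is thus at most $2+2|C_t\setminus C_{t-1}|/W$. Taking expectations, summing over time and using (15) completes the proof. ∎

**Theorem 4.1** *Let $n\ge1$, $1\le p\le\infty$ and $0\le\delta\le1$. Let $\kappa$ be given by (3), and let $0<\varepsilon\le L\rho^2/\kappa^2$. Suppose that a randomized $\delta$-feasible method makes at most $T$ evaluations, and that on every instance of (1) with $n$ variables satisfying Assumptions 1 and 2 it returns an $\varepsilon$-solution with probability at least $1/2$. Then*

$$T\ge\frac{\kappa}{128\log_28n}-2 .$$

*This remains true if an evaluation at $x$ also returns the value and all existing higher derivatives of each $f_i$ at $x_i$.*

*Proof.* By scaling, take $\rho=L=1$. If $J=0$, the right-hand side is negative. Otherwise apply the method to the random instance (14). For some choice of its random bits it becomes a deterministic method that succeeds with probability at least $1/2$ over the instance. Its answers, including the additional information, are determined by the bits of the exposed switches.

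We may assume that the method always makes exactly $T$ evaluations and returns a point of $P$. Regard this point as $x^{T+1}$.

If the method succeeds, Lemma 4.1 shows that $x^{T+1}$ exposes the switch leaving $v_k$ for every $k$. All paths from $v_k$ use that switch, so $Z_{T+1}=J$. Lemma 4.2 now gives $J/2\le4(T+1)$. Hence

$$T\ge\frac J8-1\ge\frac{\kappa}{128D}-\frac98 ,$$

and the result follows from (13). ∎

Theorems 3.1 and 4.1 together give the main result.

**Theorem 4.2** *Under Assumptions 1 and 2, and for $\varepsilon\le L\rho^2/\kappa^2$, the worst-case number of gradient evaluations that a $\delta$-feasible method needs to find an $\varepsilon$-solution of (1) is*

$$\min\{n^{1/3},\ \delta^{-p/(p+1)}\},$$

*up to an additive constant and factors polynomial in $\log(8nL\rho^2/\varepsilon)$. This holds for deterministic methods, and for randomized methods with success probability $1/2$.*

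*In particular, let $n\ge2$ and $\varepsilon=L\rho^2/n$. Then $O(\log^2n)$ evaluations suffice if they may violate $Ax=b$. If they must be feasible, then $\Omega(n^{1/3}/\log n)$ are necessary and $O(n^{1/3}\log^{11/2}n)$ suffice.*

**Remark 4.1** *We have not determined the exact powers of the logarithms. It also remains open whether the exponent $1/3$ can be attained by a feasible method that runs in polynomial time.*
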